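\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sh}{\mathsf{s}}
\newcommand{\ad}{\mathsf{a}}

\begin{document}

\title{Myopic adjustment can visit every pure stopping strategy: exact bounds for convex time-inconsistent problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an absorbing Markov chain with $N$ states we study stopping problems whose payoff contains a convex function $g$ of an expected reward. Christensen and Lindensj\"o observed, for strictly convex $g$, that the myopic adjustment process either cycles or terminates within $2^N$ steps. We determine the worst case exactly. For every convex $g$ that is not affine and every $N\geq4$, the longest terminating run has $2^{N-1}$ steps and the longest cycle has length $2^{N-1}-1$. Both values are attained by problems with a unique equilibrium, and also within the class of mean-variance problems with any given risk aversion. We further show that, under the strong exponential time hypothesis, global stability of a mean-variance equilibrium cannot be decided in time $2^{(1-\eta)N}$, up to polynomial factors, for any $\eta>0$.
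\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X$ be an absorbing Markov chain on a set $E$ of $N$ states and let a stopping time $\tau$ be evaluated by
\begin{equation}\label{payoff}
J_\tau(x):=\E_x(f(X_\tau))+g\big(\E_x(h(X_\tau))\big),
\end{equation}
where $f,h:E\to\mathbb{R}$ and $g:\mathbb{R}\to\mathbb{R}$ is convex. The main example is the mean-variance problem
\begin{equation}\label{mv}
J_\tau(x)=\E_x(X_\tau)-\gamma\Var_x(X_\tau),\qquad E\subset\mathbb{R},\quad \gamma>0.
\end{equation}
Unless $g$ is affine, such a problem is in general time-inconsistent. Following Strotz \cite{strotz}, one then places an agent at each state and looks for an equilibrium among these agents.

Christensen and Lindensj\"o \cite{CL} study the \emph{myopic adjustment process}, in which all agents repeatedly and simultaneously switch to their best responses. It serves both as an algorithm and as the basis for their notions of stability. For strictly convex $g$ they note that the process either cycles or terminates within $2^N$ steps \cite[Theorem 5.6]{CL}, and that stability can be checked on a directed graph with $2^N$ vertices.

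These observations use only the number of pure strategies, so one may hope for much better bounds. Indeed, $N$ steps suffice when $g$ is affine. We show that the bound $2^N$ can be improved by a factor of two and no more. For \emph{every} convex $g$ that is not affine and \emph{every} $N\geq4$,
\begin{itemize}
\item the longest terminating run has exactly $2^{N-1}$ steps,
\item the longest cycle has length exactly $2^{N-1}-1$.
\end{itemize}
Here the maximum is over the chain, the functions $f,h$ and the initial strategy, which may be mixed. The same values are attained by \eqref{mv} for every $\gamma>0$. In our extremal example for the first statement the equilibrium is unique and globally stable. Yet changing it at one suitable state sends the process through all other pure strategies before it returns. We also show, assuming the strong exponential time hypothesis, that no test for global stability in \eqref{mv} has a smaller exponential growth rate than inspection of the whole graph.

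Section \ref{sec:problem} recalls the framework. In Section \ref{sec:networks} we realize a class of Boolean networks as stopping problems, using one state per node and a single extra state. In Section \ref{sec:registers} we find shift registers of maximal period in this class. The main result, Theorem \ref{main}, is proved in Section \ref{sec:main}. Section \ref{sec:appl} contains a numerical example and the result on testing stability, and Section \ref{sec:disc} a discussion. Two lemmas on polynomials are deferred to the appendix.

\subsection{Iterative methods \& related literature}
For affine $g$ the myopic adjustment process is Howard's policy iteration \cite{howard} applied to a stopping problem, and it is monotone; see also \cite{CIL}. Monotonicity is also what makes iterative methods work for non-exponential discounting with decreasing impatience \cite{HN,HZ,WZ}.

Other kinds of time-inconsistency destroy this property. Mean-variance stopping problems may have no equilibrium \cite{BZZ,CL}, and in \cite[Example 6.3]{CL} the process runs in a cycle of length four. For a related failure in conditional stopping see \cite[Example 5.3]{NZ}. We know of no published work on how long the runs and cycles can be for large $N$. The hardness results for mean-variance optimization in \cite{MT} concern the precommitment approach. Work on policy iteration and on Boolean networks is compared with our results in Section \ref{sec:disc}.

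\section{Problem formulation}\label{sec:problem}
We use the framework of \cite{CL} under the following standing assumption.

\begin{assumption}
The function $g:\mathbb{R}\to\mathbb{R}$ is convex. The chain $X$ is time-homogeneous with transition matrix $P$, and some absorbing state is accessible from every state.
\end{assumption}

A \emph{strategy} $\p$ assigns to each state $x$ a probability $p_x$. At each visit to $x$ the chain is stopped with probability $p_x$, using independent randomization, and this defines a stopping time $\tau_\p$. The decision at an absorbing state does not affect any payoff, so we always take $p_x=1$ there. Then $\tau_\p<\infty$ a.s., and we regard $\p$ as an element of $[0,1]^V$, where $V$ is the set of non-absorbing states. The strategy is \emph{pure} if $\p\in\{0,1\}^V$. Thus $\zero$ is the strategy of waiting until absorption. We write $\e_i$, $i\in V$, for the unit vectors.

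With $\phi_\p(x):=\E_x(f(X_{\tau_\p}))$ and $\psi_\p(x):=\E_x(h(X_{\tau_\p}))$, set
\[
K(x,q,\p):=qf(x)+(1-q)P\phi_\p(x)+g\big(qh(x)+(1-q)P\psi_\p(x)\big).
\]
This is the payoff \eqref{payoff} from stopping now with probability $q$ and following $\p$ afterwards.

\begin{definition}[Equilibrium]
A strategy $\p$ is an equilibrium if $p_x$ maximizes $K(x,\cdot,\p)$ over $[0,1]$ for each $x$.
\end{definition}

\begin{definition}[Myopic adjustment]
Let $\bar\Gamma(\p)_x$ be the largest maximizer of $K(x,\cdot,\p)$. The myopic adjustment process started at $\p_0$ is given by $\p_{t+1}=\bar\Gamma(\p_t)$. It \emph{terminates in $T$ steps} if $T$ is the least $t$ with $\p_{t+1}=\p_t$. An equilibrium is \emph{globally stable} if, for every $\p_0$, the process converges to an equilibrium with the same value function.
\end{definition}

Since $K(x,\cdot,\p)$ is convex,
\begin{equation}\label{br}
\bar\Gamma(\p)_x=I_{\{K(x,1,\p)\geq K(x,0,\p)\}},
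\end{equation}
and the maximizer is unique if $K(x,1,\p)\neq K(x,0,\p)$. In particular $\p_t$ is pure for $t\geq1$. The process therefore either terminates at an equilibrium or enters a cycle of length at least two.

\subsection{The time-consistent case}
For comparison we include the classical policy improvement argument.

\begin{proposition}\label{affine}
If $g$ is affine, then the process terminates in at most $N$ steps.
\end{proposition}
\begin{proof}
Replacing $f$ by $f+g\circ h$ we may assume $g=0$. Then
\[
\phi_{\p_t}\leq\max\{f,P\phi_{\p_t}\}=\p_{t+1}f+(1-\p_{t+1})P\phi_{\p_t}.
\]
Iterating this inequality and using $\tau_{\p_{t+1}}<\infty$ gives $\phi_{\p_t}\leq\phi_{\p_{t+1}}$. By \eqref{br} we get $\p_1\geq\p_2\geq\cdots$, and this sequence changes at most $|V|\leq N-1$ times.
\end{proof}

\section{Boolean networks as stopping problems}\label{sec:networks}

\begin{definition}[Network]\label{def:network}
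A network on a finite set $V$ of nodes is a map $F:\{0,1\}^V\to\{0,1\}^V$ in which each node $i$ is of one of two types.
\begin{itemize}
\item A \emph{threshold node} has $F_i(\p)=I_{\{\sum_jw_{ij}p_j>1\}}$, with weights $w_{ij}\geq0$ such that the sum never equals $1$ on $\{0,1\}^V$.
\item A \emph{parity node} has $F_i(\p)=p_j\oplus p_l$, where $\oplus$ is addition modulo $2$ and $j\neq l$ are threshold nodes.
\end{itemize}
A threshold node $i$ whose only non-zero weight is $w_{ij}=2$ is said to \emph{copy} $j$.
\end{definition}

In the rest of this section $g$ is not affine. We can then choose $a_0<a_1$ with
$c:=g(a_1)-g(a_0)-g'_+(a_0)(a_1-a_0)>0$, where $g'_+$ is the right derivative. Put
\[
G(y):=\frac{g\big(a_0+(a_1-a_0)y\big)-g(a_0)-g'_+(a_0)(a_1-a_0)y}{c},\qquad \kappa:=\frac12-G\Big(\frac12\Big).
\]
The function $G$ is convex with $G(0)=G'_+(0)=0$ and $G(1)=1$. Hence it is non-negative and non-decreasing on $[0,\infty)$, satisfies $G(y)\geq y$ for $y\geq1$, and is not affine on $[0,1]$. In particular $0<\kappa\leq1/2$. For the mean-variance problem we have $g(x)=x+\gamma x^2$, so that $G(y)=y^2$ and $\kappa=1/4$.

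Given a network and $\p\in[0,1]^V$, define
\[
A_i(\p):=\begin{cases}
\sum_jw_{ij}p_j-1,& i\text{ a threshold node},\\[1mm]
s-G(s)-\kappa/2,\ \text{ where } s=(p_j+p_l)/2,& i\text{ the parity node of $j$ and $l$}.
\end{cases}
\]
For pure $\p$ we have $A_i(\p)\neq0$ and $F_i(\p)=I_{\{A_i(\p)>0\}}$.

\begin{proposition}\label{realize}
Consider a network $F$ on $V$ and a number $\delta>0$ such that $|A_i(\p)|\geq\delta$ for all $i$ and all pure $\p$. There is a problem \eqref{payoff} on $E=V\cup\{\Delta\}$, with the given $g$ and with $\Delta$ as its only absorbing state, such that:
\begin{enumerate}
\item[\rm(a)] $\bar\Gamma(\p)_i=I_{\{A_i(\p)>0\}}$ whenever $\p\in[0,1]^V$ and $|A_i(\p)|\geq\delta$. In particular $\bar\Gamma=F$ on pure strategies.
\item[\rm(b)] All equilibria are pure, and they are exactly the fixed points of $F$.
\end{enumerate}
For every $\gamma>0$ there is a mean-variance problem \eqref{mv} with these properties, for $G(y)=y^2$. If $\gamma$, $\delta$ and the weights are rational, then it can be chosen with rational data and computed in polynomial time.
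\end{proposition}

\begin{proof}
\emph{Step 1: The problem.} Let $W:=1+\max_i\sum_jw_{ij}$. Let $\epsilon>0$ be so small that $\epsilon W\leq1/2$, $\kappa/(2\epsilon)\geq2$ and $G(1+\epsilon)\leq2$. Give the states distinct levels, with $\ell_\Delta=0$ and
\[
\ell_i\in[1,1+\epsilon]\ \text{ for threshold nodes},\qquad
\ell_i\in\Big[\frac{\kappa}{2\epsilon},\frac{\kappa}{2\epsilon}+1\Big]\ \text{ for parity nodes}.
\]
From a threshold node $i$ the chain moves to $j\in V$ with probability
\[
P_{ij}=\frac{\epsilon w_{ij}}{G(\ell_j)},
\]
and to $\Delta$ with the remaining probability, which is at least $1/2$. From a parity node it moves to each of its two inputs with probability $1/2$. The state $\Delta$ is absorbing.

Let $h(x):=a_0+(a_1-a_0)\ell_x$ and $f(x):=-c\epsilon\ell_x-g(h(x))$. If $L$ denotes the level of $X_\tau$, then
\begin{equation}\label{loss}
J_\tau(x)=-c\,\big(\epsilon\,\E_x(L)+\E_x(G(L))-G(\E_x(L))\big).
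\end{equation}
In the mean-variance case we instead identify the state $x$ with the real number $-\ell_x/(\gamma\epsilon)$. Then \eqref{mv} equals \eqref{loss} with $G(y)=y^2$ and $c=1/(\gamma\epsilon^2)$. Only \eqref{loss} and $c>0$ are used below.

\emph{Step 2: Estimates.} Fix $\p\in[0,1]^V$. Let $m_i$ and $b_i$ be the expectations of $L$ and $G(L)$ when the chain starts at $i\in V$, takes one step, and is then stopped according to $\p$. We have $0\leq m_i\leq b_i$ and
\begin{equation}\label{rec}
m_i=\sum_{j\in V}P_{ij}\big(p_j\ell_j+(1-p_j)m_j\big),\qquad
b_i=\sum_{j\in V}P_{ij}\big(p_jG(\ell_j)+(1-p_j)b_j\big).
\end{equation}
By \eqref{loss}, $K(i,1,\p)-K(i,0,\p)=cD_i$, where
\[
D_i:=b_i-G(m_i)+\epsilon m_i-\epsilon\ell_i.
\]
The constants implicit in $O(\cdot)$ below depend only on $G$.

Let $b$ be the largest $b_i$ among threshold nodes. By \eqref{rec}, $b_j\leq2+b$ for every parity node $j$. For a threshold node $i$ it follows that
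\begin{equation}\label{bi}
b_i=\epsilon\sum_jw_{ij}\Big(p_j+(1-p_j)\frac{b_j}{G(\ell_j)}\Big)\leq\epsilon W(3+b).
\end{equation}
Hence $b\leq6\epsilon W\leq3$. The ratio $b_j/G(\ell_j)$ is therefore at most $6\epsilon W$ for threshold nodes and at most $10\epsilon/\kappa$ for parity nodes. Inserting this in the equality in \eqref{bi} and using $m_i\leq6\epsilon W$, we obtain
\begin{equation}\label{est1}
\Big|\frac{D_i}{\epsilon}-A_i(\p)\Big|\leq\frac{G(6\epsilon W)}{\epsilon}+O(\epsilon W^2)\qquad\text{for threshold nodes}.
\end{equation}
Now let $i$ be the parity node of $j$ and $l$, and let $s=(p_j+p_l)/2$. Since $G$ is locally Lipschitz, \eqref{rec} shows that both $m_i$ and $b_i$ equal $s+O(\epsilon W)$. Also $\epsilon\ell_i=\kappa/2+O(\epsilon)$. Thus
\begin{equation}\label{est2}
|D_i-A_i(\p)|=O(\epsilon W)\qquad\text{for parity nodes}.
\end{equation}
As $G'_+(0)=0$, the right hand sides of \eqref{est1} and \eqref{est2} tend to zero with $\epsilon$. Fix $\epsilon$ so small that both are less than $\delta$, that $6\epsilon W<1$, and that $G$ is not affine on $[6\epsilon W,1]$. This choice does not depend on $\p$.

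\emph{Step 3: Conclusion.} If $|A_i(\p)|\geq\delta$, then $D_i$ is non-zero and has the sign of $A_i(\p)$. By \eqref{br} this proves (a). It also shows that a pure $\p$ is an equilibrium if and only if $F(\p)=\p$.

Let $\p$ be any equilibrium, and suppose that $0<p_i<1$ at a threshold node $i$. The convex function $K(i,\cdot,\p)$ then has an interior maximum and is constant. So $G$ is affine on $[m_i,\ell_i]\supset[6\epsilon W,1]$, a contradiction. Hence $\p$ is pure at the threshold nodes. At a parity node $i$ we then have $|A_i(\p)|=\kappa/2\geq\delta$, so $D_i\neq0$ and $p_i\in\{0,1\}$. This proves (b).

Finally, for $G(y)=y^2$ the errors in \eqref{est1} and \eqref{est2} are $O(\epsilon W^2)$. We can thus take $\epsilon$ to be a small absolute rational constant times $\delta/W^2$, and take equally spaced rational levels in each of the two intervals.
\end{proof}

\begin{remark}[Interpretation]
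In the mean-variance case, an agent at a threshold node faces a small probability of a large loss, and stops if enough of the other agents would lock in such a loss. An agent at a parity node stops when the two successors disagree, because disagreement creates variance.
\end{remark}

\section{Shift registers of maximal period}\label{sec:registers}
A polynomial in $\F_2[z]$ of degree $n$ is \emph{primitive} if it is the minimal polynomial of a generator of $\F_{2^n}^*$. Such a polynomial gives a linear feedback shift register with $n$ cells and period $2^n-1$, see \cite{golomb}. The usual registers need not be networks in our sense, since a parity node has only two inputs and may not read another parity node. We cannot afford auxiliary nodes, as each would cost a factor of two in the result. The following notion describes the registers that we shall use.

\begin{definition}[Ladder]
A ladder is a sequence $u_0=1,u_1,\dots,u_r$ in $\F_2[z]$ such that, for each $i<r$, either $u_{i+1}=zu_i$ or $u_{i+1}=z^2(u_i+u_j)$ for some $j<i$.
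\end{definition}

\begin{proposition}\label{register}
For every $n\geq3$ there is a network $M$ on $n$ nodes, all of them copy or parity nodes, which fixes $\zero$ and permutes the other $2^n-1$ vectors in a single cycle. It has a parity node $j$ and a node $i$ such that $i$ copies $j$ and no other node reads $j$.
\end{proposition}

\begin{proof}
By Lemma \ref{primitive} there is a primitive polynomial $Q$ of degree $n$ and a ladder with $u_r=Q+1$. Let $d_i:=\deg u_i$, so that $0=d_0<\dots<d_r=n$. The nodes are the residues modulo $n$, with the following rules.
\begin{itemize}
\item If $u_{i+1}=zu_i$, then node $d_{i+1}=d_i+1$ copies node $d_i$.
\item If $u_{i+1}=z^2(u_i+u_j)$, then node $d_i+1$ is the parity node of $d_i$ and $d_j$, and node $d_{i+1}=d_i+2$ copies node $d_i+1$.
\end{itemize}
Every $d_i$, including $d_0\equiv d_r$, is a copy node. So this defines a network $M$, which is linear over $\F_2$. There is at least one parity node because $Q\neq z^n+1$, and each parity node is read only by its successor.

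Let $\zeta\in\F_{2^n}$ be a root of $Q$. Define a vector $v$ by $v_{d_i}:=u_i(\zeta)$, and by $v_{d_i+1}:=\zeta\big(u_i(\zeta)+u_j(\zeta)\big)$ at the parity nodes. This is consistent since $u_r(\zeta)=1=u_0(\zeta)$. The rules above give $\zeta Mv=v$, so $\zeta^{-1}$ is an eigenvalue of $M$. Its minimal polynomial has degree $n$ and is therefore the characteristic polynomial of $M$. It follows that $M$ is conjugate to multiplication by the generator $\zeta^{-1}$ on $\F_{2^n}$.
\end{proof}

\section{The worst case of the myopic adjustment process}\label{sec:main}

\begin{theorem}\label{main}
Suppose $g$ is convex and not affine, and let $N\geq4$.
\begin{enumerate}
\item[\rm(i)] For every problem \eqref{payoff} with $N$ states and every $\p_0$, the process either terminates in at most $2^{N-1}$ steps or enters a cycle of length at most $2^{N-1}-1$.
\item[\rm(ii)] There is a problem with $N$ states, one of them absorbing, in which $\zero$ is the only equilibrium and the other $2^{N-1}-1$ pure strategies form a single cycle.
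\item[\rm(iii)] There is a problem with $N$ states, one of them absorbing, in which $\zero$ is the only equilibrium and is globally stable, and in which the process started at some $\e_i$ visits all $2^{N-1}$ pure strategies. From a suitable mixed strategy it terminates in exactly $2^{N-1}$ steps.
\end{enumerate}
For every $\gamma>0$, statements {\rm(ii)} and {\rm(iii)} also hold within the class of mean-variance problems \eqref{mv}.
\end{theorem}

\begin{proof}
(i) If the process terminates in $T$ steps, then $\p_1,\dots,\p_T$ are distinct pure strategies. Hence $T\leq2^{|V|}\leq2^{N-1}$.

A cycle of length greater than $2^{N-1}-1$ would require a single absorbing state $\Delta$ and would contain every pure strategy. Let $v:=f+g\circ h$. If $v(x)<v(\Delta)$ for all $x\in V$, then $\zero$ is a fixed point, because $K(x,0,\zero)=v(\Delta)$. Otherwise some $x\in V$ maximizes $v$. Jensen's inequality then gives $K(x,0,\p)\leq v(x)=K(x,1,\p)$, so that $\bar\Gamma(\p)_x=1$ for all $\p$. In neither case can a cycle contain every pure strategy.

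(ii) Apply Proposition \ref{realize} to the network $M$ of Proposition \ref{register} with $n=N-1$.

(iii) Let $M$, $i$ and $j$ be as in Proposition \ref{register}, with $n=N-1$. Then $M\e_j=\e_i$, and we cut the cycle at this edge. Let $F$ be the network obtained by giving node $i$ the new weights
\[
w_{ij}=1-\frac{\kappa}{8n},\qquad w_{il}=\frac1{2n}\quad\text{for all } l\neq j.
\]
For pure $\p$ the weighted sum is less than $1$ if $p_j=0$ or $\p=\e_j$, and greater than $1$ otherwise. So $F$ agrees with $M$, except that $F(\e_j)=\zero$. The orbit of $\e_i$ under $F$ is
\[
\e_i,\ M\e_i,\ \dots,\ M^{2^n-2}\e_i=\e_j,\ \zero,\ \zero,\ \dots
\]
and contains every pure strategy.

Consider also the mixed strategy $\p_0:=\e_j+\frac\kappa2\e_i$. We have $A_i(\p_0)=\kappa/(8n)>0$. No other node reads $j$. Hence $A_l(\p_0)\leq\kappa-1<0$ at each remaining copy node $l$. At a parity node $l$ we have $0\leq s\leq\kappa/4$, and so $A_l(\p_0)\leq-\kappa/4<0$.

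Now apply Proposition \ref{realize} to $F$, with $\delta$ so small that also $|A_l(\p_0)|\geq\delta$ for all $l$. Then $\zero$ is the only equilibrium. It is globally stable, since every run is pure after one step. The run from $\p_0$ has $\p_1=\e_i$ and first reaches $\zero$ at step $2^n$.

The last assertion follows from the mean-variance part of Proposition \ref{realize}.
\end{proof}

\begin{remark}
The slow convergence in (iii) is not confined to special starting points. The termination times from the pure strategies are $0,1,\dots,2^{N-1}-1$, so their average is $(2^{N-1}-1)/2$. Nor is it caused by ties. The runs in (ii) and (iii) are determined by finitely many strict inequalities. They are therefore the same under every tie-breaking rule, and they persist under small perturbations of $f$, $h$ and the transition probabilities out of $V$.
\end{remark}

\begin{remark}
In both examples $\zero$ is optimal in the precommitment sense from every initial state. Indeed, \eqref{loss} is non-positive by Jensen's inequality and vanishes for $\zero$. The worst case thus occurs even when all agents agree on which plan is best.
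\end{remark}

\section{Applications to the mean-variance problem}\label{sec:appl}

\subsection{The smallest case of the theorem}

\begin{example}[A cycle of length seven]
Let $\gamma=1$ and $E=\{0,79,80,100\}$, with $100$ absorbing. From $0$ the chain moves to $79$ or $80$ with equal probabilities. From $79$ it moves to $80$ with probability $0.1$, and otherwise to $100$. From $80$ it moves to $0$ with probability $0.01$, and otherwise to $100$.

With $L:=100-X_\tau$, each agent minimizes the loss $\E(L)+\Var(L)$. For pure $\p$ the losses are as follows.
\[
\begin{array}{c|c|l}
\text{state}&\text{stop}&\text{continue}\\\hline
80&20&100\text{ if }p_0=1;\quad\text{at most }4.62\text{ if }p_0=0\\
79&21&38\text{ if }p_{80}=1;\quad\text{at most }10.1\text{ if }p_{80}=0\\
0&100&\text{at least }109\text{ if }p_{79}\neq p_{80};\quad\text{at most }55.55\text{ if }p_{79}=p_{80}
\end{array}
\]
Hence $\bar\Gamma(p_0,p_{79},p_{80})=(p_{79}\oplus p_{80},\,p_{80},\,p_0)$. The strategy $\zero$ is an equilibrium, and the other pure strategies form the cycle
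\[
111\to011\to010\to100\to001\to110\to101\to111.
\]
\end{example}

\subsection{Testing global stability}
Fix a rational $\gamma>0$. Suppose we are given a problem \eqref{mv} with rational states and transition probabilities, together with a pure equilibrium. As noted in \cite[Section 5]{CL}, stability can be examined by computing $\bar\Gamma$ on all pure strategies. This decides global stability in time $O^*(2^N)$, where $O^*$ hides factors polynomial in the input length. Theorem \ref{main} does not by itself exclude a faster test that avoids running the process.

The \emph{strong exponential time hypothesis} (SETH) \cite{IP} states that for each $\eta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $n$ variables cannot be decided in time $O^*(2^{(1-\eta)n})$. We shall also use the sparsification lemma \cite{IPZ}. It states that for all $k$ and $\eta>0$ there is a $C$ such that any such formula can be written, in time $O^*(2^{\eta n})$, as a disjunction of at most $2^{\eta n}$ $k$-CNF formulas in the same variables, each with at most $Cn$ clauses.

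\begin{lemma}\label{sat}
There is an absolute constant $c_0$ with the following property. Fix integers $k,C,B\geq2$. From a $k$-CNF formula with $n$ variables and at most $Cn$ clauses one can construct in polynomial time a network with at most
\[
n+c_0n/B+O(\sqrt n\log n)
\]
nodes, whose only fixed point is $\zero$, and in which every orbit reaches $\zero$ if and only if the formula is unsatisfiable. Each threshold node tests whether at least $m$ nodes in some set have the value $1$, for some $m\geq1$.
\end{lemma}

\begin{proof}
Such a test is obtained with equal weights $1/(m-1/2)$. In particular AND and OR gates with any number of inputs are available. The network stores an assignment in rotating rings and checks it one literal at a time.

\emph{Step 1: The rings.} A ring is a cyclically ordered set of nodes, each of which is the AND of its predecessor and a special node $o$. Thus the rings rotate as long as $o$ has the value $1$. If $o$ ever has the value $0$, they vanish from the next step on. We use
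\begin{itemize}
\item $R:=\lceil n/B\rceil$ data rings of length $B$, with one marked node $y_r$ in ring $r$,
\item two clock rings of lengths $a$ and $a+1$, where $a=O(\sqrt n)$ is the least positive multiple of $kB$ with $a^2\geq CnkB$,
\item a ring consisting of a single node $u$.
\end{itemize}
Call the ring contents \emph{valid} if $u=1$ and each clock ring contains exactly one $1$. By the Chinese remainder theorem the clocks then encode a number $\theta\in\{0,\dots,a(a+1)-1\}$, which a rotation increases by one modulo $a(a+1)$.

Label the variables by distinct pairs $(r,s)$, with $1\leq r\leq R$ and $s$ a residue modulo $B$. By repeating literals and clauses, arrange that there are exactly $a(a+1)/(kB)$ clauses of $k$ literals each. List the literals clause by clause, numbering from zero. For a given $\theta$, let $(r,s)$ be the variable of literal number $\lfloor\theta/B\rfloor$, and define
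\[
\lambda:=\begin{cases}
y_r,&\theta\equiv s\ (\mathrm{mod}\ B)\text{ and the literal is positive},\\
y_r\oplus u,&\theta\equiv s\ (\mathrm{mod}\ B)\text{ and the literal is negative},\\
0,&\text{otherwise}.
\end{cases}
\]
Let $\sigma$ be the indicator of $\theta\not\equiv-1\pmod{kB}$, and let $\nu$ be the indicator of validity.

\emph{Step 2: A small circuit.} We compute $\nu$ for all ring contents, and $\lambda$ and $\sigma$ for valid ones. The condition ``exactly one'' is the parity of ``at least one'' and ``at least two'', so $\nu$ needs $O(1)$ gates. If $(c_i)$ and $(c'_j)$ are the clock nodes, then any Boolean function of $\theta$ has the form
\[
\bigvee_i\Big(c_i\wedge\bigvee_{j\in S_i}c'_j\Big)
\]
and needs $O(a)$ gates. We use this for $\sigma$, for the case distinction in $\lambda$, and for the binary digits of $r=r(\theta)$ and their complements. One AND gate per data ring, followed by one OR gate, then selects $y_{r(\theta)}$. Altogether we get an acyclic circuit with $R+2a+2$ inputs and $R+O(a\log n)$ gates. Its depth $d$ is bounded by an absolute constant.

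To make the circuit part of the network, attach a line of $2d$ copy nodes to each input and each gate. Let a gate of depth $i$ read an argument of depth $i'$ from copy number $2(i-i')-1$. Then parity nodes read only copy nodes, and the three outputs are available with the common delay $2d$. With $kB+O(1)$ further nodes, the last of which is $o$, we arrange that
\begin{equation}\label{ok}
o(t+2d+2)=\nu(t)\wedge\big(\sigma(t)\vee\lambda(t)\vee\dots\vee\lambda(t-kB+1)\big),\qquad t\geq kB.
\end{equation}
Here $\nu(t),\sigma(t),\lambda(t)$ are the outputs for the ring contents at time $t$. The data rings have fewer than $n+B$ nodes, so the total size is as claimed.

\emph{Step 3: The dynamics.} If $o$ vanishes at some time, then the rings vanish forever. The rest of the network is acyclic and each gate maps zero inputs to zero, so the orbit reaches $\zero$.

Suppose instead that $o(t)=1$ for all $t\geq0$. Then the rings rotate, and by \eqref{ok} their contents are valid. In particular the orbit is not constant, which shows that $\zero$ is the only fixed point. Since $B$ divides $a$, the value $y_r(t)$ depends only on $r$ and on $s=\theta(t)\bmod B$. We take it as the value of the variable $(r,s)$. When $\sigma(t)=0$, the $kB$ times in \eqref{ok} run through the literals of one clause, and the disjunction is the truth value of that clause. Every clause occurs in this way, so the formula is satisfied.

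Conversely, load a satisfying assignment into valid rings and let them rotate for all $t\in\mathbb{Z}$. Give the remaining nodes the values determined by the acyclic part of the network. Then $o(t)=1$ for all $t$, and we obtain an orbit that never reaches $\zero$.
\end{proof}

\begin{theorem}\label{seth}
Assume SETH, and fix a rational $\gamma>0$ and $\eta\in(0,1)$. No algorithm decides in time $O^*(2^{(1-\eta)N})$ whether a given equilibrium of a mean-variance problem with $N$ states and rational data is globally stable. This holds even for problems with one absorbing state and a unique equilibrium.
\end{theorem}

\begin{proof}
Suppose there is such an algorithm, and let $k\geq2$ be arbitrary. Sparsify a given $k$-CNF formula with parameter $\eta/4$. Apply Lemma \ref{sat} to each resulting formula, with a fixed $B\geq2c_0/\eta$. In the networks obtained we have $|A_i(\p)|\geq1/(4|V|)$ for pure $\p$. Proposition \ref{realize} thus converts them in polynomial time into mean-variance problems with $N\leq(1+\eta/2+o(1))n$ states.

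In each of these problems $\zero$ is the only equilibrium. It is globally stable if and only if the corresponding formula is unsatisfiable. Since $\eta/4+(1-\eta)(1+\eta/2)<1-\eta/4$, we can decide satisfiability in time $O^*(2^{(1-\eta/4)n})$ for every $k$. This contradicts SETH.
\end{proof}

\section{Discussion and relation to the literature}\label{sec:disc}
Proposition \ref{affine} and Theorem \ref{main} show that there is no intermediate behavior among convex functions. Either $g$ is affine and $N$ steps suffice, or the process can visit every pure strategy. A single kink, as in the function $(x-1)_+$ of \cite[Example 3.8]{CL}, is enough for the latter.

Howard's policy iteration can take exponentially many steps for general Markov decision processes \cite{fearnley}; see \cite{ZY} for a recent lower bound in the deterministic case. With two actions at each of $n$ states, however, it visits only $O(2^n/n)$ of the $2^n$ policies \cite{MS}. For large $n$, the worst case for mean-variance stopping is therefore strictly worse than that for all time-consistent problems with two actions.

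Threshold networks whose orbits contain all configurations were constructed by Arimoto \cite{arimoto} and by Chv\'atal and Goldsmith \cite{CG}; see \cite{ZA} for more general Boolean networks with this property. Those threshold networks use weights of both signs, which Proposition \ref{realize} does not provide. We rely instead on the classical link between primitive polynomials and shift registers \cite{golomb}. Ladders are a polynomial analogue of addition chains, and Lemma \ref{words} is in the spirit of Brauer's window method \cite{brauer}. The character sum argument in Lemma \ref{primitive} is the standard one for prescribing coefficients, see e.g.\ \cite{cohen}.

Our chains are not skip free, and we do not determine the worst case for the random walks of \cite[Section 6.1.1]{CL}. Also, Theorem \ref{seth} concerns stability. It leaves open whether the base $2$ is optimal for deciding \emph{existence} of an equilibrium, cf.\ \cite[Remark 3.9]{CL}.

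\appendix
\section{Technical results}
We write polynomials over $\F_2$ as binary words with the leading coefficient first, so that $1100$ is $z^3+z^2$. A ladder is extended by two kinds of moves. The move $\sh$ appends $0$. The move $\ad_v$ adds an earlier term $v$ and then appends $00$. Moves are performed from left to right.

\begin{lemma}\label{words}
For every binary word $w$, possibly empty, the polynomial $[w]:=1101\,w\,0000$ is the last term of a ladder that begins with $1,\ 10,\ 1100,\ 110100$.
\end{lemma}

\begin{proof}
The initial terms are produced by $\sh\,\ad_1\ad_1$. From $110100$ we obtain five base cases:
\[
\begin{array}{c|ccccc}
w&\text{empty}&1&01&001&101\\\hline
\text{moves}&\sh\,\sh&\ad_{10}\,\sh&\ad_1\,\sh\,\sh&\sh\,\ad_1\,\sh\,\sh&\ad_{10}\,\ad_{10}\,\sh
\end{array}
\]
Every other word has the form $w0$, or $w11$, or $w01$ with $w$ of length at least two. We obtain $[w0]$ from $[w]$ by $\sh$, and $[w11]$ from $[w]$ by $\ad_{1100}$. We obtain $[w01]$ from $[w']$ by $\ad_{110100}$, where $w'$ is $w$ with its last two digits complemented. The claim follows by induction on the length.
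\end{proof}

\begin{lemma}\label{primitive}
For every $n\geq3$ there is a primitive polynomial $Q\in\F_2[z]$ of degree $n$ such that $Q+1$ is the last term of a ladder.
\end{lemma}

\begin{proof}
Write $U^*(z):=z^{\deg U}U(1/z)$ for the reciprocal of $U$. The reciprocal of a primitive polynomial is primitive.

\emph{Case 1: $n\geq38$.} For a finite field $\F$, let $H(\F)$ be the multiplicative group of pairs of invertible residues in $\F[z]/(z^4)$ in which the first residue has constant term $1$. For a monic $U$ with $U(0)\neq0$, let $\langle U\rangle\in H(\F)$ be the class of $(U^*,U)$. By Lemma \ref{words} it suffices to find a primitive $Q$ of degree $n$ with
\begin{equation}\label{target}
\langle Q\rangle=(1+z+z^3,\,1).
\end{equation}

We use the theorem of Weil and Rhin on Hayes characters, see \cite[Theorem 3]{rhin} or \cite[Section 2.1]{gorodetsky}. For three next-to-leading coefficients and the modulus $z^4$ it says the following. If $\Lambda$ is a non-trivial character of $H(\F)$, then $\sum_U\Lambda(\langle U\rangle)y^{\deg U}$ is a polynomial in $y$ of degree at most $3+4-1=6$, whose inverse roots have modulus at most $|\F|^{1/2}$. Taking the coefficient of $y$ gives
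\begin{equation}\label{weil}
\Big|\sum_{\alpha\in\F^*}\Lambda(\langle z+\alpha\rangle)\Big|\leq6\,|\F|^{1/2}.
\end{equation}

Let $\F=\F_{2^n}$ and $Q_\alpha(z):=\prod_{i=0}^{n-1}(z+\alpha^{2^i})$. Taking the product of the Galois conjugates defines a homomorphism $\mathcal N:H(\F)\to H(\F_2)$ with $\mathcal N\langle z+\alpha\rangle=\langle Q_\alpha\rangle$. In either component, and for $i=1,2,3$, it sends $1+\alpha z^i$ to $1+\operatorname{Tr}(\alpha)z^i$ modulo $z^{i+1}$. Since the trace is onto, so is $\mathcal N$.

The group $H(\F_2)$ has order $64$. Let $\xi$ be one of its non-trivial characters, and let $\chi$ be any character of $\F^*$. Regard $\chi$ as a character of $H(\F)$ through the constant term of the second component. Then $(\xi\circ\mathcal N)\chi$ is non-trivial, because the first factor has even order and the second has odd order. By \eqref{weil},
\[
\Big|\sum_{\alpha\in\F^*}\xi(\langle Q_\alpha\rangle)\chi(\alpha)\Big|\leq6\cdot2^{n/2}.
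\]

Put $m:=2^n-1$, and let $\omega$ be its number of distinct prime factors. With $\mu$ and $\varphi$ the functions of M\"obius and Euler, the indicator of the generators of $\F^*$ is
\[
\frac{\varphi(m)}{m}\sum_{d\mid m}\frac{\mu(d)}{\varphi(d)}\sum_{\operatorname{ord}\chi=d}\chi .
\]
By orthogonality of the characters $\xi$, the number of generators $\alpha$ for which $Q_\alpha$ satisfies \eqref{target} is therefore at least
\begin{equation}\label{count}
\frac{\varphi(m)}{64\,m}\big(m-63\cdot6\cdot2^{\omega}\,2^{n/2}\big).
\end{equation}
A prime above $32$ has fifth root greater than $2$, and the ten odd primes below $32$ have product greater than $10^{11}$. As $m$ is odd, this gives
\[
2^\omega\leq2^{10}\,10^{-11/5}m^{1/5}<6.5\,m^{1/5}.
\]
The term subtracted in \eqref{count} is thus less than $2457\cdot2^{0.7n}$. Since $2^{0.3n}>2700$ for $n\geq38$, the number \eqref{count} is positive.

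\emph{Case 2: $3\leq n\leq37$.} We use published tables. By \cite{stahnke,CM}, the polynomial $z^n+z^a+1$ is primitive for $(n,a)$ equal to
\begin{gather*}
(3,1),(4,1),(5,2),(6,1),(7,1),(9,4),(10,3),(11,2),\\
(15,1),(17,3),(18,7),(20,3),(21,2),(22,1),(23,5),\\
(25,3),(28,3),(29,2),(31,3),(33,13),(35,2),(36,11),
\end{gather*}
and $z^n+(z^a+1)(z^b+1)$ is primitive for $(n,a,b)$ equal to
\begin{gather*}
(12,3,4),(13,1,3),(16,2,3),(19,1,5),(24,1,3),(26,1,7),\\
(27,1,7),(30,1,15),(32,1,27),(34,1,14),(37,2,10).
\end{gather*}
Let $Q$ be the reciprocal. Then $Q+1$ is either $z^{n-a}(z^a+1)$ with $n-a\geq2$, or $z^{n-a-b}(z^a+1)(z^b+1)$ with $n-a-b\geq4$. The last term $u$ of a ladder can be multiplied by $z$, using $\sh$, and by $z^2(z^a+1)$, using $a$ moves $\sh$ followed by $\ad_u$. This settles all the listed degrees.

The degrees $8$ and $14$ remain. By \cite{watson}, $z^8+z^4+z^3+z^2+1$ and $z^{14}+z^5+z^3+z+1$ are primitive. For the reciprocal of the first, $Q+1=101110000$ is obtained from $1$ by $\sh\,\sh\,\ad_1\ad_{10}\ad_{100}$. For the reciprocal of the second, $Q+1=[0100000]$ and Lemma \ref{words} applies.
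\end{proof}

\end{document}
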